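# Tight Bounds on the Worst-Case Running Time of EAMC for Subset Selection with Cost Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how long the evolutionary algorithm EAMC needs to reach its approximation guarantee for maximizing a monotone function under a monotone cost constraint. The known bound is $O(n^3)$ expected iterations on $n$ items. We prove that this order cannot be improved. For every constant $\epsilon\in(0,1)$, there are instances with a coverage objective and a polynomially bounded, non-submodular cost on which EAMC needs $\Omega(n^3)$ iterations, with probability at least $1-\epsilon$, to reach even the ratio $\epsilon$. For linear costs with a polynomially bounded ratio between item costs, we prove that the worst-case expected running time is instead $\Theta(n^2\log n)$. The upper bound is a case of a refined bound for general costs.

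## Introduction

Subset selection with a cost constraint is the problem

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B, \tag{1}$$

where $f$ and $c$ are monotone and $|V|=n$. Zhang and Vorobeychik (2016) analyzed the generalized greedy algorithm for submodular $f$, comparing it with the optimum for a reduced budget. Qian *et al.* (2017) extended the guarantee to $(\alpha_f/2)(1-e^{-\alpha_f})$, where $\alpha_f$ is the submodularity ratio of $f$. They obtained the same guarantee for the anytime algorithm POMC, but without a polynomial time bound.

Bian *et al.* (2020) then introduced EAMC, which stores at most two solutions of each size and reaches this guarantee in at most $2en^2(n+1)$ expected iterations. This bound exceeds the $O(n^2)$ evaluations of the greedy algorithm by a factor of order $n$, although their experiments report only a modest overhead.

Later work has mainly treated other algorithms. Bian *et al.* (2021) considered changing budgets. For submodular objectives and linear costs, Zhu, Basu, and Pavan (2024) gave a variant of EAMC with ratio $1/2$ and a cubic bound, and Liu and Qian (2025) improved the ratios of Pareto optimization. Shorter running times have been obtained under size constraints (Crawford 2021) and by changing the parent selection (Neumann and Witt 2023; Zhu, Basu, and Pavan 2024). The closest lower bound is due to Bossek and Sudholt (2023), who showed that a similar algorithm needs $\Theta(n^2\log n)$ iterations to obtain a solution of every size on OneMax. It does not concern approximation. To our knowledge, it has remained open whether the cubic bound of EAMC is tight.

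In this paper, we answer this question for the unmodified algorithm.

- For general monotone costs, the bound is tight. EAMC can need $\Omega(n^3)$ iterations to reach any fixed positive ratio, even when $f$ is a coverage function and the optimum has constant size (Theorem 3).
- For linear costs with a polynomially bounded ratio between item costs, $O(n^2\log n)$ expected iterations suffice for the original guarantee. This follows from a bound for general costs (Theorem 2).
- The order $n^2\log n$ is tight for such linear costs, again for any fixed positive ratio (Theorem 4).

## Preliminaries

We write $X+v=X\cup\{v\}$, $f(v\mid X)=f(X+v)-f(X)$ and $[i]=\{1,\dots,i\}$. Objective and cost functions are monotone and vanish on $\emptyset$.

**Definition 1** (Submodularity Ratio and Curvature)**.** *The submodularity ratio $\alpha_f$ is the largest number in $[0,1]$ such that $f(v\mid X)\ge\alpha_f f(v\mid Y)$ for all $X\subseteq Y$ and $v\notin Y$. The curvature of $c$ is $\kappa_c=1-\min_v c(v\mid V\setminus\{v\})/c(\{v\})$.*

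The algorithm has access to a monotone function $\hat c$ with $c\le\hat c\le\psi c$. A set is *feasible* if $\hat c(X)\le B$. Throughout, we assume that $\alpha_f,\alpha_{\hat c}>0$ and that $0<\hat c(\{v\})\le B$ for every item. Let

$$K=\max\{|X|:c(X)\le B\},\qquad R=\frac{\max_v\hat c(\{v\})}{\min_v\hat c(\{v\})},\qquad \tau=\frac{\alpha_{\hat c}\,\big(1+\alpha_c^2(K-1)(1-\kappa_c)\big)}{\psi K}.$$

Since $0\le\alpha_c^2(1-\kappa_c)\le1$, we have $0<\tau\le1$. As in the earlier analyses, the benchmark $\tilde X$ is an optimal solution of Eq. (1) with budget $\tau B$. Linear costs are taken to be known exactly, so that $\hat c=c$ and $\tau=1$.

**Definition 2** (Running Time)**.** *$T_\epsilon$ is the number of iterations until the population contains a set $X$ with $f(X)\ge\epsilon f(\tilde X)$.*

## The EAMC Algorithm

In this section, we recall the algorithm and its known bound. The surrogate objective is $g(\emptyset)=0$ and

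$$g(X)=f(X)\big/\big(1-e^{-\alpha_f\hat c(X)/B}\big)\qquad (X\ne\emptyset).$$

Bin $i$ is either empty or holds two sets $\boldsymbol u^i,\boldsymbol v^i$ of size $i$, which may coincide. The population $P$ is the set of all stored sets, called *members*.

**Algorithm 1** EAMC (Bian et al. 2020)

Start with $\boldsymbol u^0=\boldsymbol v^0=\emptyset$, and repeat:

1. Choose a parent from $P$ uniformly. Flip each of its $n$ membership bits independently with probability $1/n$, obtaining an offspring $X$. Let $i=|X|$.
2. If $X$ is infeasible, discard it.
3. Otherwise, if bin $i$ is empty, set $\boldsymbol u^i=\boldsymbol v^i=X$.
4. Otherwise, set $\boldsymbol u^i=X$ if $g(X)\ge g(\boldsymbol u^i)$, and set $\boldsymbol v^i=X$ if $f(X)\ge f(\boldsymbol v^i)$.

An offspring that is stored is *accepted*. Let $\rho=(\alpha_f/2)(1-e^{-\alpha_f})$.

**Theorem 1.** *(Bian et al. 2020) EAMC satisfies $\mathbb E[T_\rho]\le2en^2(n+1)$.*

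## Theoretical Analysis

In this section, we first refine Theorem 1, and then prove the two lower bounds.

### A Refined Upper Bound

The proof of Theorem 1 waits for one particular item in each bin. We count all useful items, as Crawford (2021) did under a size constraint. We also show that a good solution can cross many bins by adding cheap items. Lemma 1 is the estimate behind the reduced budget of Zhang and Vorobeychik (2016).

**Lemma 1.** *Let $w(v)=\hat c(\{v\})/\alpha_{\hat c}$ and $w(X)=\sum_{v\in X}w(v)$. Then $\hat c(v\mid X)\le w(v)$, and $w(X)\le c(X)/\tau$ whenever $c(X)\le B$.*

*Proof.* The first claim follows from Definition 1. Let $\theta=\alpha_c^2(1-\kappa_c)$ and $\Sigma=\sum_{v\in X}c(\{v\})$. Every marginal cost of $v$ is at least $\alpha_c\,c(v\mid V\setminus\{v\})\ge\theta c(\{v\})$. Adding the most expensive item of $X$ first gives $c(X)\ge\theta\Sigma+(1-\theta)\Sigma/K$. Together with $w(X)\le\psi\Sigma/\alpha_{\hat c}$, this proves the second claim. □

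For the rest of this subsection, scale so that $B=f(\tilde X)=1$; the case $f(\tilde X)=0$ is trivial. Write $\alpha=\alpha_f$ and $\phi(z)=1-e^{-\alpha z}$.

**Lemma 2.** *Suppose that every singleton has value below $\rho$. Let $\gamma\in[0.96,1)$, and let $X$ be feasible with $\gamma\phi(\hat c(X))\le f(X)<\rho$. Then $\hat c(X)\le0.53$ and*

$$\sum_{v\notin X:\ X+v\text{ feasible}}\max\{g(X+v)-\gamma,\,0\}\ \ge\ 1-\gamma .$$

*Proof.* Let $z=\hat c(X)$. By concavity, $z\phi(1)\le\phi(z)<\rho/\gamma\le\phi(1)/1.92$, so $z\le0.53$. For $v\in\tilde X\setminus X$, put

$$b_v=\hat c(v\mid X),\qquad d_v=f(v\mid X)-\alpha(\gamma-f(X))b_v.$$

Definition 1 gives $\sum_v f(v\mid X)\ge\alpha(1-f(X))$, and Lemma 1 gives $\sum_v b_v\le1$. Thus $\sum_v d_v\ge\alpha(1-\gamma)$. Consider an item with $d_v>0$. We have

$$\gamma-f(X+v)=(\gamma-f(X))(1-\alpha b_v)-d_v,\qquad 0<\gamma-f(X)\le\gamma e^{-\alpha z}. \tag{2}$$

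Suppose that $b_v>1-z$, and let $y=\alpha(1-z)$. By Eq. (2),

$$\gamma-f(X+v)\le\gamma e^{-\alpha}e^{y}(1-y)\le\gamma e^{-\alpha}(1-y^2/2).$$

As $y^2\ge\alpha^2/5$ and $e^\alpha-1\le2\alpha$, this implies $f(X+v)\ge0.96\,\phi(1)(1+\alpha/20)$. However,

$$f(X+v)\le f(X)+f(\{v\})/\alpha<\phi(1)(1+\alpha)/2,$$

which is smaller for all $\alpha\in(0,1]$. Hence $X+v$ is feasible.

Eq. (2) also gives $f(X+v)\ge\gamma\phi(z+b_v)+d_v$. Since $\phi(z+b_v)\le\alpha$, we get $g(X+v)-\gamma\ge d_v/\alpha$. Summing proves the lemma. □

**Lemma 3.** *Sort the weights as $w_1\le\dots\le w_n$, and let $C_i=w_1+\dots+w_i$. Let $m_i$ be the largest integer $m\in[0,n-i]$ with $m\,w_{i+m}\le C_i$. Then*

$$\sum_{i=1}^n\frac1{m_i+1}\le2+2\ln(nR).$$

*Proof.* Put $m_0=C_0=0$ and $j_i=i+m_i$. The sequence $j_i$ is non-decreasing from $j_0=0$ to $j_n=n$. For $j>j_{i-1}$ we have $(j-i+1)w_j>C_{i-1}$, and hence $C_j<2(j-i+1)w_j$. Writing $\mathcal H$ for the harmonic numbers,

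$$\frac1{m_i+1}+\mathcal H(m_i)-\mathcal H(m_{i-1})=\sum_{j=j_{i-1}+1}^{j_i}\frac1{j-i+1}\le\sum_{j=j_{i-1}+1}^{j_i}\frac{2w_j}{C_j}.$$

Sum over $i$, and use $m_0=m_n=0$ and $\sum_jw_j/C_j\le1+\ln(C_n/C_1)$. □

**Theorem 2.** *For the problem in Eq.* (1)*, EAMC satisfies*

$$\mathbb E[T_\rho]=O\!\left(nK\cdot\min\left\{K,\ \frac{1+\ln(nR)}{\tau}\right\}\right),$$

*with an absolute implied constant.*

*Proof.* Since $|P|\le2K+1$, an iteration adds exactly one specified item to a specified member with probability at least $1/(en(2K+1))$. The empty set is always a member. So we may assume that every singleton has value below $\rho$, as otherwise $\mathbb E[T_\rho]=O(nK)$.

Let $\Delta_i=\min\{0.04,\,2/(\tau m_i)\}$, with $\Delta_i=0.04$ if $m_i=0$. We analyze the non-decreasing quantity

$$\Psi=\max\Big\{\min\{g(\boldsymbol u^i),1\}+\sum_{j=1}^{i-1}\Delta_j\ :\ g(\boldsymbol u^i)\ge0.96\Big\},$$

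where an empty maximum is $0$. We claim that before $T_\rho$, there is a member whose possible single-item additions give increases of $\Psi$ that sum to at least $0.02$. If $\Psi=0$, this follows from Lemma 2 for $\emptyset$. Otherwise, let $X=\boldsymbol u^i$ attain the maximum, and consider three cases.

(1) If $g(X)\le0.98$, apply Lemma 2 with $\gamma=g(X)$. Truncation at $1$ does no harm, since a truncated term alone contributes $1-\gamma$.

(2) If $g(X)>0.98$ and $\tau m_i\le50$, Lemma 2 gives a feasible $X+v$ with $g(X+v)>0.98$. It increases $\Psi$ by at least $\Delta_i-0.02=0.02$.

(3) If $g(X)>0.98$ and $\tau m_i>50$, let $x=1/(\tau m_i)<0.02$. At least $m_i$ of the $i+m_i$ lightest items lie outside $X$. Each satisfies

$$\hat c(v\mid X)\le C_i/m_i\le w(X)/m_i\le x\,\hat c(X).$$

As $\hat c(X)\le0.53$, the set $X+v$ is feasible. By concavity of $\phi$, we have $g(X+v)\ge g(X)/(1+x)>0.96$. Each such item increases $\Psi$ by at least $\Delta_i-x=x$, and $m_ix\ge1$.

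This proves the claim, so the expected increase of $\Psi$ per iteration is at least $0.02/(en(2K+1))$. Since $\Delta_i\le4/(\tau(m_i+1))$, Lemma 3 gives

$$\Psi\le1+\min\{0.04K,\ 8(1+\ln(nR))/\tau\}.$$

By additive drift (He and Yao 2001), $\mathbb E[T_\rho]$ is at most this bound divided by the lower bound on the expected increase. □

### Tools for the Lower Bounds

We give each member an independent Poisson clock of rate $1$, and mutate it when the clock rings. The resulting sequence of mutations has the law of the iterations of EAMC. From now on, *time* refers to these clocks. If $|P|\ge n/4$ during a period of length $t\ge n$, the period contains at least $nt/8$ iterations, except with probability $o(1)$.

The expected number of events before a stopping time is the expected integral of their rate. A member flips exactly one specified bit at rate at least $1/(en)$, and exactly two specified bits at rate at least $1/(en^2)$.

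**Lemma 4.** *Let $Q\subseteq V$ have constant size, and let $r\ge0$ be a constant.*

*(a) Consider mutations that flip at least $r$ bits of $Q$. Those giving an offspring of size $i$ occur at rate $O(n^{-r})$. For $d\ge0$, those turning a member of size at most $i-d$ into an offspring of size at least $i$ occur at rate $O(2^{-d}n^{-r})$.*

*(b) Let $\mathcal E$ be a family of sets disjoint from $Q$. Before a set in $\mathcal E$ is first generated, parents disjoint from $Q$ produce in expectation $O(n^{-r})$ offspring $X$ with $X\setminus Q\in\mathcal E$ and $|X\cap Q|\ge r$.*

*Proof.* A mutation flips at least $r$ bits of $Q$ and at least $a$ other bits with probability at most $(|Q|/n)^r/a!$. There are at most two members of each size, so summing over parents gives (a).

For (b), let $\lambda(t)$ be the rate at which parents disjoint from $Q$ produce sets in $\mathcal E$. By independence of the bits, the offspring in question have rate $O(n^{-r})\lambda(t)$. The expected integral of $\lambda$ up to the first set in $\mathcal E$ is at most $1$. □

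In both proofs below, we declare certain events to be *failures* and stop the process at the first one. All assertions and probability bounds refer to the stopped process.

### The Lower Bound for General Costs

The idea is to waste each optimal item that EAMC adds. Adding such an item reaches a new bin, and takes time $\Omega(n)$. In that bin a short path becomes available, along which the item is deleted again. The path ends in a slightly larger set of no greater value, and this repeats $\Omega(n)$ times. Guiding an evolutionary algorithm along a path without shortcuts is a classical device (Horn, Goldberg, and Deb 1994). Here the feasible sets must be closed under taking subsets, and the optimal items can be added everywhere on the path.

**Items and objective.** Fix $\epsilon\in(0,1)$ and let $k=\lceil9/\epsilon\rceil$. We choose constants in the following order: a large integer $q>2k$, a small $\beta$, and a small $\eta\le\beta/100$. The ground set consists of:

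- a set $Q$ of $q$ *special* items, containing a set $X^*$ of size $k$;
- a set $W$ of $\lfloor\beta n/3\rfloor$ *fillers*;
- a set $A=\{1,\dots,\lfloor\beta n/3\rfloor\}$ of *code* items;
- the set $Z$ of all remaining items.

The objective is the coverage function

$$f(X)=|X\cap X^*|+\mathbf 1[X\ne\emptyset]+8\cdot\mathbf 1[X\cap Z\ne\emptyset].$$

**Feasible sets.** Put $m=\lceil\sqrt n\rceil$, $H=\lfloor\eta n\rfloor$, $L=10q$ and $H_j=H+jq$. For $j\ge0$, define

$$h(p)=H_j+\max\{0,\lfloor(p-jL-8q)/2\rfloor\}\qquad\text{for } jL\le p\le(j+1)L.$$

Thus $h=H_j$ on $[jL,jL+8q]$, and $h$ first reaches $H_j$ at $jL$. Also, $h(p+a)\le h(p)+\lceil a/2\rceil$ for $a\ge0$.

The *position* of $X$ is $p(X)=|X\cap A|$, and we write $s(X)=|X\cap Q|$. We call $X$ *aligned* if $X\cap A\subseteq[p(X)+m]$. Let $\mathcal F$ consist of the sets $Y\subseteq W\cup A$ that have size at most $H$ or are contained in an aligned $Y'\subseteq W\cup A$ with $|Y'|\le h(p(Y'))$.

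Let $Y\in\mathcal F$ have position $p$ and size above $H$. With $a=p(Y')-p$, we have $|Y|\le h(p+a)-a\le h(p)-\lfloor a/2\rfloor$ and $Y\cap A\subseteq[p+a+m]$. Hence

$$|Y|\le h(p),\qquad Y\cap A\subseteq\big[p+m+2(h(p)-|Y|)+1\big]. \tag{3}$$

If moreover $|Y|=h(p)=h(p+1)$, then $a=0$, so $Y$ is aligned.

A set $X$ is *tiny* if $X\subseteq Q$ and $|X|\le k$. It is *light* if it is not tiny and $X\setminus Q\in\mathcal F$. It is a *decoy* if $\emptyset\ne X\subseteq Z$. These will be exactly the feasible sets.

**Ranks.** The nonempty subsets of $W$ of size at most $H$ are *start* sets. For each stage $j\ge0$, we define four types of aligned sets disjoint from $Z$.

| Type | $s(X)$ | Position | Size |
|---|---|---|---|
| key | 1 | $jL\le p<jL+7$ | $H_j+1$ |
| descent | 1 | $p=jL+7$ | from $H_j-2m$ to $H_j+1$ |
| tunnel | 0 | $jL+7\le p<(j+1)L$ | from $H_j-2m$ to $H_j-m$ |
| ascent | 0 | $p=(j+1)L$ | from $H_j-2m$ to $H_{j+1}$ |

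These sets and the start sets are light, and we call them *valid*. The other light sets are *invalid*. Define

$$\operatorname{rk}(X)=\begin{cases}-|X\cap X^*|&X\text{ tiny},\\ 2p(X)-s(X)+2&X\text{ valid},\\ -s(X)&X\text{ invalid},\ |X|\le H,\\ -p(X)&X\text{ invalid},\ |X|>H.\end{cases}$$

**Cost.** Let $B=n^9$, $b(X)=f(X)\,(3n|X|-\operatorname{rk}(X))$, and

$$\hat c(X)=c(X)=\begin{cases}b(X)&X\text{ tiny},\\ n^3b(X)&X\text{ light},\\ B-n+|X|&X\text{ a decoy},\\ B+|X|&\text{otherwise.}\end{cases}$$

**Lemma 5.** *For large $n$, the cost $c$ is strictly increasing, and $X^*$ is optimal for both budgets $\tau B$ and $B$. Among feasible sets of equal size, $g$ strictly prefers tiny sets to light sets, and light sets to decoys. Within each of the first two classes, it strictly prefers a higher rank.*

*Proof.* Adding an item never moves a set to an earlier case in the definition of $c$. Since $|\operatorname{rk}|\le n$, the function $b$ is strictly increasing, and $b=O(n^2)$. Hence $c$ is strictly increasing.

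Every marginal cost of a special item lies in $[1,n^6]$. The marginal cost of any other item lies in $[n^3,2n^9]$ on tiny and light sets. It lies in $[1,n+1]$ on the remaining sets, which are closed under taking supersets. Thus $\alpha_c\ge n^{-6}/2$, and

$$\tau B\ge\alpha_cB/n\ge n^2/2\ge c(X^*),$$

as $c(X^*)=O(n)$. No feasible set has value above $f(X^*)=k+1$.

For a nonempty tiny set, $g(X)=(1+O(n^{-4}))B/(3n|X|-\operatorname{rk}(X))$. For a light set, this expression is divided by $n^3$. For a decoy, $g=O(1)$. A rank difference changes the denominator by a factor $1+\Omega(n^{-2})$, which proves the ordering. □

**Theorem 3.** *For every $\epsilon\in(0,1)$, there is $\delta>0$ such that the following holds for all large $n$. There is an instance with a coverage objective and a strictly increasing integer cost $\hat c=c\le2n^9$ on which EAMC satisfies*

$$\Pr[T_\epsilon\ge\delta n^3]\ge1-\epsilon.$$

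*Proof.* Run EAMC on the above instance until time $t^*=\zeta n^2$, where the small constant $\zeta$ is chosen last. We show that, before any failure, no member contains more than four items of $X^*$. This and the other invariants below are proved together, by induction over the mutations.

Call bin $i$ *closed* if $\boldsymbol u^i$ is tiny or valid. By Lemma 5, a closed bin stays closed, and no invalid set can replace its $\boldsymbol u^i$.

**(1) Large mutations.** It is a failure if a mutation flips more than $\ln n$ bits or more than three special bits. It is also a failure if a parent $X$ has an offspring $X'$ with

$$p(X')\ge p(X)+7\quad\text{and}\quad X'\cap A\subseteq[p(X')+2m]. \tag{4}$$

To bound the latter event, fix $p'=p(X)+d$. The parent has $p'-a$ items in $[p'+2m]$, for some $a\ge d$. An offspring of position $p'$ satisfying Eq. (4) must add at least $a$ of the at most $2m+a$ missing ones. This has probability at most

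$$\binom{2m+a}{a}n^{-a}\le\left(\frac{2m+1}{n}\right)^d.$$

The sum over $d\ge7$ is $O(n^{-7/2})$. There are $O(n^3)$ mutations in expectation, so these failures have total probability $o(1)$.

In particular, an offspring has at most seven items of $X^*$. A feasible offspring that is not a decoy therefore has value at most $8$, whereas decoys have value $9$.

**(2) Decoys occupy all $\boldsymbol v^i$.** Let $D$ be the largest index such that $\boldsymbol v^1,\dots,\boldsymbol v^D$ are decoys. Let $J$ be the largest size of a set disjoint from $Z$ generated so far. Initially $D=J=0$. While $D<n/4$, adding an item of $Z$ to $\boldsymbol v^D$ increases $D$ at rate at least $1/6$.

A parent of size $J-a$ that is disjoint from $Z$ increases $J$ by $d\ge1$ with probability at most $\beta^{a+d}$. A decoy of size $i$ does so with probability at most $n^{-i}\beta^d$. The total rate is thus at most $3\beta^d$. For small $\beta$,

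$$3\sum_{d\ge1}\beta^{d/2}\le(1-\sqrt\beta)/6,$$

so $\beta^{(D-J)/2}$ is a supermartingale until $D\ge n/4$. After that, $J\le\beta n<D$. Hence the failure $J>D$ has probability at most $\sqrt\beta$.

It is also a failure, of probability $o(1)$, if $D<n/4$ at time $2n$. From that time on, $|P|\ge n/4$. Since $J\le D$, nonempty tiny and light sets are stored only as $\boldsymbol u^i$.

**(3) The small bins.** It is a failure if a tiny set meeting $X^*$ is generated before bins $1,\dots,k$ all hold subsets of $Q\setminus X^*$. These bins are filled one after another, each at rate at least $(q-2k)/(en)$. Meanwhile, no member of size at most $2\ln n$ meets $X^*$, as the later steps confirm for light members. By Lemma 4(a) for $X^*$, the failure rate is $O(1/n)$, with a constant depending only on $k$.

The failure probability is therefore at most $C_k/(q-2k)$, where $C_k$ depends only on $k$. Afterwards, tiny sets meeting $X^*$ are rejected because of their rank.

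**(4) The initial phase.** Let $t_0$ be the first time at which bins $0,\dots,H$ are closed. Before $t_0$, the following events are failures:

(i) a nonempty tiny set appears before all bins up to $2\ln n$ are closed;

(ii) an offspring $X$ has $p(X)\ge7$ and $X\cap A\subseteq[2p(X)+m]$;

(iii) a light set containing a special item is accepted.

Adding fillers to start sets closes successive bins at rate $\Omega(1)$. Thus the phase has expected length $O(H)$, and (i) has probability $O(\ln n/n)$. The constants in this step do not depend on $\eta$.

By Eq. (3), generating a light set with more than $H$ non-special items causes (ii). So does generating a valid set other than a start set or a key of stage $0$. Until a failure, the process therefore agrees with the following auxiliary process. It discards light sets that contain a special item or have size above $H$, and gives rank $0$ to all remaining light sets other than start sets.

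The law of the auxiliary process is invariant under permutations of $A$. So the code items of any given offspring, conditioned on their number $p$, form a uniform $p$-subset of $A$. For $7\le p\le H+\ln n$, this subset causes (ii) with probability at most

$$\big((2p+m)/|A|\big)^p=O(n^{-7/2}).$$

Hence (ii) has probability $o(1)$.

For (iii), offspring of size in $(H,H+q]$ that contain a special item appear at rate $O(1/n)$. They contribute $O(H/n)$. An offspring of size at most $H$ that could cause (iii) has negative rank. It is rejected if its bin is closed or a subset of $W\cup A$ of its size has appeared. By (i), we can ignore nonempty tiny parents.

Now fix the number $x\le H$ of non-special items of such an offspring. Before a subset of $W\cup A$ of size $x$ appears, Lemma 4(b) bounds the contribution by $O(1/n)$. Within further expected time $O(1)$, each of the bins $x+1,\dots,\min\{x+q,H\}$ is closed or has received a subset of $W\cup A$, by additions of fillers. This period contributes $O(1/n)$ as well. Summing over $x$, (iii) has probability $O(\eta)$.

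Thus the following statement holds at $t_0$ for $j=0$.

> $I_j$: bins $0,\dots,H_j$ are closed, no light member is larger than $H_j$, and every member has position at most $jL$.

We next show how stage $j$ leads from $I_j$ to $I_{j+1}$. Reaching stage $\lfloor H/(4L)\rfloor$ is a failure. In stage $j$, call a light set *high* if its size exceeds $H_j$. Members will have position at most $(j+2)L$ throughout the stage. For a high offspring with more than $H$ non-special items, the term $h(p)-|Y|$ in Eq. (3) is then $O(\ln n)$. Since Eq. (4) is excluded, we obtain:

> $(*)$ If an offspring is valid, or is high with more than $H$ non-special items, its position exceeds that of its parent by less than $7$.

For $j\ge1$, every high set has more than $H$ non-special items.

**(5) Waiting for a key.** Call the first high offspring of stage $j$ the *trigger*. A valid set of position above $jL$ is either a key of stage $j$, which is high, or has position at least $jL+7$. By $(*)$, the statement $I_j$ persists until the trigger.

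The parent of the trigger is light and has no special item. Indeed, a light member with a special item belongs to an earlier stage, and has position at most $(j-1)L+7$. By $(*)$ and Eq. (3), its light offspring have size at most $H_{j-1}+q=H_j$.

It is a failure if the trigger has two or more special items. By Lemma 4(a), this has rate $O(n^{-2})$, and hence probability $O(\zeta)$ over the whole run. Otherwise, the non-special part $Y$ of the trigger has $|Y|\ge H_j$. We consider two cases.

If $|Y|>H$, then $(*)$ gives $p=p(Y)<jL+7$. Eq. (3) forces $|Y|=h(p)=H_j$. Hence $p\ge jL$, the set $Y$ is aligned, and the trigger has one special item. It is therefore a key.

If $|Y|\le H$, then $j=0$, $|Y|=H$, and the trigger is a key provided that it has no code item. Such triggers have rate at least $q/(en)$. Triggers with one special item and some code item have rate at most $(q\beta/n)\big(1+\sum_{d\ge1}1/(d-1)!\big)\le4q\beta/n$. We declare them a failure, of probability at most $11\beta$.

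Every trigger that is not a failure is thus a key obtained by flipping a special bit. These triggers occur at rate $O(1/n)$, so their expected number up to $t^*$ is $O(\zeta n)$.

**(6) The active period.** This period starts at the trigger. It ends, together with stage $j$, when bins $H_j+1,\dots,H_{j+1}$ all hold ascent sets. Unless stated otherwise, types refer to stage $j$.

*Invariants.* All invalid members are high, since the lower bins are closed. Call a high offspring *late* if its parent is an ascent set or a late invalid member, and *early* otherwise. Let $\xi$ count the special bits flipped during the active period in mutations whose offspring have size in $(H_j,H_{j+1}]$. The following events are failures:

(a) the period lasts longer than $n^{2/3}$;

(b) $\xi\ge4$, or $j=0$ and $\xi\ge1$;

(c) a special bit is flipped in a mutation of a late invalid member, or in a mutation of an ascent set that gives a high offspring.

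An invalid member descends from a valid set through high members. It therefore has at most $1+\xi\le4$ special items. For $j=0$, it has at most one, and its size is at least $H+2$ because the trigger closed bin $H+1$. Thus $(*)$ applies to every accepted invalid set.

We claim that light members have size at most $H_{j+1}$, and that no valid set of a later stage is generated. Suppose this has held so far. Tunnel sets are too small to have high offspring, so a valid parent of an early offspring has position at most $jL+7$.

Within one bin, the positions of successive invalid occupants do not increase, by the definition of rank. Hence an early invalid member can set a new record position among such members only if it is the first of them in its bin. There are $q$ available bins. By $(*)$, early invalid members have position at most $jL+7+7q$. In the same way, late invalid members have position at most $(j+1)L+7q$.

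Since $7q+14\le8q$, Eq. (3) and $(*)$ show that an early offspring has at most $H_j$ non-special items. Its size is at most $H_j+q$. A late offspring has at most $H_{j+1}$ non-special items and, by (c), no special item. This proves the size bound, which also excludes keys of later stages.

Any other valid set of a later stage has position at least $(j+1)L+7$. By $(*)$, its parent would be a late invalid member. The offspring would then have no special item, position below $(j+2)L$, and size above $H_j-\ln n$. No such set is valid. The claim follows, and so $I_{j+1}$ holds when the period ends.

*Failure probabilities.* Every set of the four types has at least $H/2$ and at most $|W|/2$ fillers. It therefore adds a filler, and deletes one, each at rate $\Omega(1)$. It also has $m+1$ code items whose addition preserves alignment. So it exchanges a filler for one of them at rate $\Omega(n^{-1/2})$.

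The following steps complete the period. Each is accepted by Lemma 5, unless a later step has already been achieved.

- At most seven exchanges turn the key into a descent set.
- Descent sets spread down to bin $H_j-2m$ by $2m+1$ deletions of fillers.
- At least $m$ of these members become tunnel sets on deleting their special item. This happens at total rate $\Omega(m/n)$.
- At most $L$ exchanges, each applied to a tunnel member of largest position, give an ascent set.
- $O(m)$ additions or deletions of fillers spread ascent sets over the required bins.

The duration is dominated by a sum of $O(\sqrt n)$ exponential variables of rate $\Omega(1)$ and $O(1)$ of rate $\Omega(n^{-1/2})$. Hence (a) has probability $\exp(-n^{\Omega(1)})$.

By Lemma 4(a), the event $\xi\ge4$ has probability $O((n^{2/3}/n)^4)=o(1/n)$. The additional event in (b) for $j=0$ has probability $o(1)$.

For (c), suppose that the largest ascent member has size $H_j-d$, where $d\ge0$. This state lasts expected time $O(1)$. During it, ascent sets produce high offspring at rate $O(2^{-d})$, and cause (c) at rate $O(2^{-d}/n)$. From this state, the expected remaining length of the period is $O(d+1)$. Once an ascent member is high, it is $O(1)$. Thus the expected part of the period in which a late invalid member or a high ascent member exists has length

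$$O(1)+\sum_{d\ge0}O\big(2^{-d}(d+1)\big)=O(1).$$

During that part, (c) has rate $O(1/n)$. Altogether, (c) has probability $O(1/n)$.

**(7) Summing up.** The bounds in step (6) hold conditionally on the history at each trigger. There are $O(\zeta n)$ triggers in expectation, so the active periods fail with total probability $O(\zeta)+o(1)$. By Markov's inequality, stage $\lfloor H/(4L)\rfloor$ is reached with probability $O(\zeta)$. The total failure probability is at most

$$\frac{C_k}{q-2k}+\sqrt\beta+11\beta+O_{q,\beta}(\eta)+O_{q,\beta,\eta}(\zeta)+o(1).$$

Choosing $q,\beta,\eta,\zeta$ in turn makes this at most $\epsilon/2$. Without a failure, all members up to time $t^*$ have value at most $9<\epsilon f(\tilde X)$. By step (2), at least $n(t^*-2n)/8$ iterations have then taken place, except with probability $o(1)$. □

### The Lower Bound for Linear Costs

The cost in Theorem 3 is non-submodular. For linear costs with polynomially bounded $R$, Theorem 2 gives $O(n^2\log n)$. We now show that the logarithm is necessary. In the instance below, solutions that contain an optimal item race against solutions that do not, and are almost always overtaken.

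**Theorem 4.** *For every $\epsilon\in(0,1)$, there is $\delta>0$ such that the following holds for all large $n$. There is an instance with a coverage objective and a linear cost, with positive integer item costs of size $O(n)$, on which EAMC satisfies*

$$\Pr[T_\epsilon\ge\delta n^2\ln n]\ge\delta.$$

*Proof.* Let $k=\lceil4/\epsilon\rceil$, $N=\lfloor n/2\rfloor$ and $B=10kn$. The ground set consists of a set $X^*$ of $k$ items of cost $10n$, a set $W$ of $N$ fillers of cost $1$, and a set $Z$ of items of cost $B-n$. Let

$$f(X)=10n|X\cap X^*|+3|X\cap W|+30n\cdot\mathbf 1[X\cap Z\ne\emptyset].$$

A feasible set is *clean* if it lies in $W$, and *dirty* if it meets $X^*$. Every other feasible set is a *decoy*, consisting of one item of $Z$ and some fillers. Dirty sets contain no item of $Z$.

For nonempty feasible sets, $Bf/c\le g\le1.6Bf/c$. Clean sets have $f/c=3$, and the others have $f/c\le1.15$. Thus $g$ prefers clean sets. In terms of $f$, decoys beat clean sets and dirty sets with at most two items of $X^*$. Call bin $i$ *closed* if $\boldsymbol u^i$ is clean and $\boldsymbol v^i$ is a decoy.

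Let $\eta,\zeta$ be small constants, and run the process until time $t^*=\zeta n\ln n$. It is a failure if a member contains at least two items of $X^*$ or more than $N-\sqrt n$ fillers. Before a failure, closed bins stay closed, and all members have value at most $31.5n<\epsilon f(X^*)$. Moreover, each bin has at most one dirty member. This is because sets of equal size with one item of $X^*$ tie in both $f$ and $g$, and ties are accepted.

A *launch* is the acceptance of a dirty offspring of a parent that is not dirty. Its *level* $j$ is its number of fillers, and we put $x_j=(N-j)/n$. We first analyze a modified process that suppresses all launches with $x_j>\eta$.

**(1) The fillers last.** This step resembles the cover time argument of Bossek and Sudholt (2023). Let $y$ be the least number of fillers missing from any member so far. At most four members miss exactly $y+d$ fillers. Each decreases $y$ by $r\ge1$ at rate at most $(y+d)/(n\,(d+r)!)$. Such a step decreases $\ln(y+1)$ by at most $r(r+1)/(y+1)$.

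Summing over $d$ and $r$, the expected decrease of $\ln(y+1)$ per unit time is $O(1/n)$. By Markov's inequality, $y$ falls below $\sqrt n$ by time $t^*$ with probability $O(\zeta)$.

**(2) Counting launches.** Launches with three or more items of $X^*$ have probability $o(1)$ over the whole run. We count the others at a level $j\le N-\sqrt n$.

Before a clean set of size $j$ appears, their expected number is $O(1/n)$, by Lemma 4(b). Afterwards, bins $j+1$ and $j+2$ close in expected time $O(1/x_j)$, by additions of fillers and items of $Z$ to clean members. By Lemma 4(a), the expected number of launches at level $j$ is therefore

$$O\big(1/(N-j)\big). \tag{5}$$

The same bound holds for the expected integrated rate of the suppressed launches at that level. For launches with two items of $X^*$ there is a further factor $O(1/n)$, so their total probability is $o(1)$.

For $x_j\le\eta$, let $\ell_j=\lceil x_j^{-1/4}\rceil$. Call a launch at level $j$ *premature* if bins $j-\ell_j,\dots,j$ are not all closed. Once a clean set of size $j$ exists, these bins close in expected time $O(\ell_j)$, since deleting a filler and adding an item of $Z$ both have rate $\Omega(1)$. The expected number of premature launches is thus

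$$\sum_{j:\ n^{-1/2}\le x_j\le\eta}O(\ell_j/n)=O(\eta^{3/4}).$$

**(3) Launches die out.** Consider a launch at level $j$ that has one item of $X^*$ and is not premature. Write $x=x_j$ and $\ell=\ell_j$. Its *family* consists of the launched set and its accepted dirty descendants through dirty parents. Call a mutation of a family member *irregular* if it flips a bit of $X^*$, adds at least two fillers, or deletes at least $\ell$ fillers. Until an irregular mutation occurs, the closed bins ensure that every family member has at least $j$ fillers.

Let $M$ be the largest number of fillers in a family member so far. Let $J$ start at $j$, and increase by one whenever the clean set $\boldsymbol u^J$ mutates by adding exactly one filler and changing nothing else. With $\pi=\frac1n(1-\frac1n)^{n-1}$, the index $J$ increases at rate $(N-J)\pi$. Regular mutations increase $M$ in steps of one, at rate at most $(N-M)\pi$, because a bin has at most one dirty member.

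While $J\le M$, each increase is therefore one of $J$ with probability at least $1/2$. A simple symmetric random walk from $0$ avoids $-1$ for $\ell$ steps with probability $O(\ell^{-1/2})$. Except with this probability, $J=M+1$ is reached within $\ell$ increases. These take expected time $O(\ell/x)$.

At that point, all bins occupied by the family have a clean $\boldsymbol u^i$. They close in further expected time $O(\ell)$, during which a family member adds a filler with probability $O(\ell^2x)$. If none does, the family is extinct.

Throughout, the family has at most $\ell+1$ members. As $x\ge n^{-1/2}$, an irregular mutation has probability

$$O(\ell^2/x)\cdot\big(1/n+x^2+1/\ell!\big)=O(x^{1/2}).$$

The family thus acquires a second item of $X^*$ with probability $O(x^{1/8})$. By Eq. (5), the total over all launches is

$$\sum_{1\le i\le\eta n}O\big(i^{-1}(i/n)^{1/8}\big)=O(\eta^{1/8}).$$

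**(4) Returning to EAMC.** With probability $1-o(1)$, clean sets fill the first $n/4$ bins in time $O(n)$. Let $G$ be the event that the modified process has no failure and performs at least $nt^*/10$ iterations by time $t^*$. For small $\eta$ and $\zeta$, we have shown that $\Pr[G]\ge3/4$.

Let $\Lambda$ be the integrated rate of suppressed launches. By Eq. (5), $\mathbb E[\Lambda]\le C$ for a constant $C$ depending on $k$ and $\eta$. Couple EAMC with the modified process until the first suppressed launch. Given the trajectory of the modified process, no such launch occurs with probability $e^{-\Lambda}$. Since $\Pr[\Lambda\le4C]\ge3/4$, EAMC follows a trajectory in $G$ with probability at least

$$\mathbb E[e^{-\Lambda}\mathbf 1_G]\ge e^{-4C}/2.$$

This proves the theorem. □

Both constructions have $\alpha_f=1$. Taking $\epsilon=(1-1/e)/2$ and using Theorems 1 and 2 gives the following conclusion.

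**Corollary 1.** *The worst-case value of $\mathbb E[T_\rho]$ over all instances of Eq.* (1) *is $\Theta(n^3)$. Over instances with a linear cost and $R\le n^a$, for any fixed $a\ge2$, it is $\Theta(n^2\log n)$.*

## Conclusion

In this paper, we determine the worst-case expected time in which EAMC reaches its approximation guarantee. It is $\Theta(n^3)$ for general monotone costs, so the bound of Bian *et al.* (2020) can be improved only by a constant factor as a function of $n$. It is $\Theta(n^2\log n)$ for linear costs with a polynomially bounded cost ratio. Two questions remain open: whether the factor $1/\tau$ in Theorem 2 is tight for intermediate values of $\tau$, and whether the dependence on $R$ can be removed for linear costs.
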